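# Worst-Case Average Run Length of Nearest Neighbor Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted, max-type and generalized edge-count rules of Chu and Chen monitor a data stream through the $k$-nearest neighbor graph on its latest $L$ observations. They are calibrated by formulas that predict an average run length of roughly $Le^{b^2/2}$ at threshold $b$. We determine what can be guaranteed over all distributions and all symmetric dissimilarities without ties. Let $k$ be fixed, let the scan omit a fixed fraction of the window at each end, and let $1\ll b^2\ll L$. The worst-case average run length of the weighted rule is $L\exp\{(1+o(1))b^2/(2\sigma^2)\}$. Here $\sigma^2$ takes one of three explicit values, according as the bound $\Delta$ on the in-degrees satisfies $2k\le\Delta\ll L/b^2$, satisfies $L/b^2\ll\Delta\ll L$, or is absent. The nominal value $\sigma^2=1$ holds only in the first case. We also find the exact exponents for the other two rules when $\Delta\to\infty$ and $b^2\gg\log\log L$. For these two rules, at any fixed threshold, the worst-case average run length is $o(L)$ even with in-degrees at most $2k$.

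## I. Introduction

A sequential detector is useful only if its rate of false alarms is known in advance. For images, networks or long vectors, the distribution of the observations is rarely available. One therefore wants a threshold that is valid whatever this distribution may be.

Let $\mathbf Y_1,\mathbf Y_2,\ldots$ be independent with common distribution $F$, and write $\mathsf E_\infty$ for expectation in this no-change model. Observations are compared through a measurable symmetric dissimilarity $\rho$. We assume throughout that there are no ties: $\rho(\mathbf Y_1,\mathbf Y_2)\ne\rho(\mathbf Y_1,\mathbf Y_3)$ almost surely. The average run length (ARL) of a stopping rule $T$ is $\mathsf E_\infty(T)$. Our aim is to find its infimum over $(F,\rho)$ for rules built on the $k$-nearest neighbor ($k$-NN) graph.

### A. Related Works

Chen [2] introduced monitoring with a $k$-NN graph on a sliding window of length $L$. Chu and Chen [1] proposed the weighted rule $T_W(b)$, the max-type rule $T_M(b)$ and the generalized rule $T_S(b^2)$, building on the offline methods of [3], [4]. Assuming bounded in-degrees, they approximate the statistics by Gaussian fields. The resulting ARL formulas give

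$$\log(\mathsf E_\infty(T)/L)\approx b^2/2 \tag{1}$$

to leading order, and are refined by a skewness correction.

In high dimensions, $k$-NN graphs have hubs, that is, vertices of very large in-degree [5], [6]. For a single graph, conditions for a normal limit have been weakened considerably [7], [8], and tightness of the offline scan is studied in [9]. These results concern bounded thresholds. Moderate deviations for nearest neighbor functionals are known for regular densities in a fixed dimension [10]. We know of no earlier sharp ARL bound that is uniform over $(F,\rho)$.

### B. Our contributions

Suppose that the scan omits a fraction $x_0\in(0,1/2)$ of the window at each end. Put

$$s(x)=x(1-x),\qquad v(x)=\frac{1-2x}{2x(1-x)\log\{(1-x)/x\}},\qquad v(1/2)=1,$$

and $s_0=s(x_0)$, $v_0=v(x_0)$. For fixed $k$ and $1\ll b^2\ll L$, we prove that in the worst case the right side of (1) must be divided by the constant $\sigma^2$ in Table I. The last column requires in addition that $\Delta\to\infty$ and $b^2\gg\log\log L$.

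**Table I.** The constant $\sigma^2$ when in-degrees are at most $\Delta$.

| Regime | In-degree bound | $T_W(b)$ | $T_M(b)$ and $T_S(b^2)$ |
|---|---|---|---|
| I | $2k\le\Delta\ll L/b^2$ | $1$ | $v_0$ |
| II | $L/b^2\ll\Delta\ll L$ | $k/(4s_0)$ | $k/(4s_0)$ |
| III | none | $kv_0/(2s_0)$ | $kv_0/(2s_0)$ |

For the choice $k=5$, $x_0=1/8$ used in [1], the three nontrivial constants are about $1.76$, $11.4$ and $40.3$.

Thus, for $T_W$, the assumption of bounded in-degrees can be relaxed to $\Delta\ll L/b^2$, and (1) fails once $\Delta\gg L/b^2$. The skewness correction does not repair this failure. For $T_M$ and $T_S$, (1) fails as soon as $\Delta$ diverges. These two rules can also raise false alarms within a vanishing fraction of one window, at any fixed threshold and with $\Delta=2k$.

The least favorable pairs $(F,\rho)$ depend on $L$ and $b$, as is usual in a worst-case statement. They do not contradict limit theorems for one fixed distribution.

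Several tools are borrowed. The function $v$ comes from the Kearns–Saul inequality [11], [12]. The bounds for one window use the transportation method [13]. The passage to sliding windows combines the idea of Ottaviani's maximal inequality, Hoeffding's averaging over disjoint blocks [14], and a correlation inequality for permutations [15]. Stars and geometric sequences are familiar test cases for nearest neighbor methods; see [16].

Section II describes the statistics and Section III states the results. The proofs are in the appendices.

## II. The Edge-Count Tests

### A. Notation

Consider a window of $N$ observations, of which the last $m$ form Group 2. Let $\eta_i$ indicate that vertex $i$ is in Group 2, and put

$$x=m/N,\qquad s=s(x),\qquad v=v(x),\qquad \zeta_i=\eta_i-x.$$

Given the unordered window $X$, the label vector $\eta$ has the *permutation distribution*: it is uniform among the vectors with $m$ ones.

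Write $i\to j$, or $A_{ij}=1$, if $j$ is one of the $k$ nearest neighbors of $i$. Define

$$\bar A=A+A^T,\quad d_j=\sum_iA_{ij},\quad a_j=d_j-k,\quad \mu=\sum_{i,j}A_{ij}A_{ji},\quad U=\sum_jd_j\Big(1-\frac{d_j}N\Big).$$

A hat denotes normalization to unit Euclidean length, with $\hat 0=0$. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $k$ and $x_0$ unless indicated otherwise.

### B. The statistics and the stopping rules

Let $R_1$ and $R_2$ count the edges within the two groups. In [1], $W$ and $D$ are the versions of

$$\frac{(m-1)R_1+(N-m-1)R_2}{N-2}\qquad\text{and}\qquad R_1-R_2$$

standardized under the permutation distribution. The other two statistics are $M=\max(W,|D|)$ and $S=W^2+D^2$.

Let $\mathbb H$ be the space of symmetric matrices with zero diagonal and zero row sums, with inner product $\langle H,H'\rangle=\sum_{i<j}H_{ij}H'_{ij}$. Put $Q_H=\sum_{i<j}H_{ij}\eta_i\eta_j$. For any $H\in\mathbb H$ and any vector $a$ with zero sum, direct expansion gives

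$$\mathsf EQ_H=\mathsf E(Q_H\eta_i)=0,\qquad \mathsf E(Q_H\eta_i\eta_j)=C_WH_{ij},\qquad \mathsf E(\langle a,\eta\rangle\eta_i)=C_Da_i, \tag{2}$$

where

$$C_W=\frac{m(m-1)(N-m)(N-m-1)}{N(N-1)(N-2)(N-3)}\sim s^2,\qquad C_D=\frac{m(N-m)}{N(N-1)}\sim s.$$

From now on $H$ is the projection of $\bar A$ on $\mathbb H$. Explicitly,

$$H_{ij}=\bar A_{ij}-\alpha_i-\alpha_j\quad(i\ne j),\qquad \alpha_i=\frac{d_i-k/(N-1)}{N-2}. \tag{3}$$

Put $Q=Q_H$ and $V=\|H\|^2$. Since $R_1-R_2=k(N-2m)-\langle a,\eta\rangle$, we have, up to the immaterial sign of $D$,

$$W=Q/\sqrt{C_WV},\qquad D=\langle\hat a,\eta\rangle/\sqrt{C_D}.$$

In particular, we set $D=0$ when all in-degrees equal $k$.

**Lemma 1.** *Let $N>2k+1$.*

*(a) $V\ge1/4$, so $W$ is always well defined.*

*(b) $V=U+\mu+O(1)$. For every $\eta\in\{0,1\}^N$ and every real $y$,*

$$Q=\sum_{i,j}(A_{ij}-d_j/N)\,\zeta_i(\eta_j-y)+O(1).$$

*(c) The vertices can be numbered so that $j<i$ and $j\to i$ imply $i\to j$.*

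Let $g(W,D)$ be one of $W$, $M$ and $\sqrt S$. Each is a convex, 1-Lipschitz function of $(W,D)$. For a triple $z=(u,t,n)$, let $f(z)$ be the pair $(W,D)$ computed from the groups with time indices $(u,t]$ and $(t,n]$. With $N_0\ge L$ historical observations, the rules $T_W(b)$, $T_M(b)$ and $T_S(b^2)$ are

$$T=\inf\Big\{n-N_0\ge1:\ \max_{n-n_1\le t\le n-n_0}g(f(n-L,t,n))>b\Big\}.$$

## III. Average Run Length

### A. Asymptotic results

Throughout, $k\ge1$ is fixed, $L\to\infty$, $n_0/L\to x_0\in(0,1/2)$ and $n_0\le n_1\le L-n_0$. The following is the in-degree condition of [1], with a bound that may grow with $L$.

**Condition 1.** *Almost surely, the $k$-NN graph on any sample of at most $L$ observations has all in-degrees at most $\Delta$.*

Let $\mathcal A(T,\Delta)$ be the infimum of $\mathsf E_\infty(T)$ over all sample spaces and all tie-free $(F,\rho)$ that satisfy Condition 1. Regime III corresponds to $\Delta=L$.

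**Theorem 1.** *Let $b\to\infty$ and $b^2=o(L)$. In each regime of Table I,*

$$\log\frac{\mathcal A(T_W(b),\Delta)}{L}=(1+o(1))\frac{b^2}{2\sigma^2}, \tag{4}$$

*where $\sigma^2$ equals $1$, $k/(4s_0)$ and $kv_0/(2s_0)$ in Regimes I, II and III, respectively.*

**Theorem 2.** *Let $\log\log L\ll b^2\ll L$ and $\Delta\to\infty$. Then (4) holds for $T_M(b)$ and for $T_S(b^2)$, where $\sigma^2$ equals $v_0$, $k/(4s_0)$ and $kv_0/(2s_0)$ in Regimes I, II and III, respectively.*

In both theorems the exponent is attained by Euclidean data. In the stated ranges, the smallest threshold that guarantees an ARL of $\gamma$ is therefore $(1+o(1))\,\sigma\sqrt{2\log(\gamma/L)}$.

The first ingredient of the proofs is a sharp bound for one window.

**Lemma 2.** *Let $b\to\infty$, $b^2=o(L)$ and $N\sim L$, and let $m/N$ range over $[x_0-o(1),1-x_0+o(1)]$. Let $\sigma^2$ be the entry of Table I for the given regime and statistic. Uniformly over $k$-NN graphs with in-degrees at most $\Delta$,*

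$$\mathsf P\Big(\max_m g(W,D)>b-1\ \Big|\ X\Big)\le\exp\Big\{-(1-o(1))\frac{b^2}{2\sigma^2}\Big\}.$$

### B. Dynamics of the graph

A union bound over time would lose the factor $L$ in (4). To retain it, we show that the statistics change slowly, even when $V$ or $\|a\|^2$ is much smaller than $L$.

A *move of size $r$* replaces $(u,t,n)$ by $(u+r,t,n)$, $(u,t-r,n)$ or $(u,t,n-r)$. Primes denote quantities after the move.

**Lemma 3.** *Let $L/2\le N\le L$ and $\epsilon=r/N\le1/2$. Suppose that both groups have at least $x_0L/2$ members before and after the move. For every tie-free $(F,\rho)$ and large $L$,*

$$\mathsf E\{(W'-W)^2\mid X\}\le C\epsilon,\qquad \mathsf E\{(D'-D)^2\mid X\}\le C\epsilon+\Xi,$$

*where $\Xi\ge0$ depends only on $X$ and $r$, and $\mathsf E\,\Xi\le C\epsilon\log^2L$.*

The difference between $W$ and $D$ here is real. By Theorem 1 and a diagonal argument, a fixed threshold gives $T_W$ an ARL of at least any prescribed multiple of $L$, for all large $L$ and all tie-free $(F,\rho)$. The other two rules have no such threshold.

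**Theorem 3.** *Let $F$ be uniform on $[0,1]$. There are tie-free metrics $\rho_L$, satisfying Condition 1 with $\Delta=2k$, such that for every fixed $b$, both $T=T_M(b)$ and $T=T_S(b^2)$ satisfy*

$$T=O_{\mathsf P}(L/\log L)\qquad\text{and}\qquad \mathsf E_\infty(T)=o(L).$$

Hence the hypothesis $b^2\gg\log\log L$ in Theorem 2 cannot be replaced by $b\to\infty$.

### C. Dimension and skewness correction

In $\mathbb R^d$, the usual covering by cones bounds the in-degrees by $k5^d$. In the setting of Theorem 1, the worst-case exponent of $T_W$ on $\mathbb R^d$ is thus the nominal one when $5^d=o(L/b^2)$. The example for Regime II has dimension $O(\log\Delta)$, and one may take $\Delta\le(L/b^2)^2$. So the dimension at which the nominal exponent is lost has order $\log(L/b^2)$.

In Regime II the permutation skewness of $W$ is $O(L^{-1/2})$; see Appendix A. The skewness correction of [1] then changes the logarithm of the predicted ARL by $O(b^3/\sqrt L)=o(b^2)$. It leaves the incorrect exponent in place.

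## IV. Conclusion

For fixed $k$ and a trimmed scan, we have found the exact worst-case ARL exponents of the three rules in three ranges of the in-degree bound, under the growth conditions of Theorems 1 and 2. Without any bound on the in-degrees, the nominal threshold must be multiplied asymptotically by $\{kv_0/(2s_0)\}^{1/2}$, and this suffices.

The results are asymptotic, and the $o(1)$ terms need not be small at the window lengths simulated in [1]. We have not treated the boundary cases $\Delta\asymp L/b^2$ and $\Delta\sim cL$ with $c<1$. For $T_M$ and $T_S$, the exponent also remains open when $\Delta$ is bounded or $b^2=O(\log\log L)$.

## Appendix A. Preliminaries

*Proof of Lemma 1.* Expanding the square and using the zero row sums gives

$$8(N-1)(N-2)V=\sum_{i,j,p,q\text{ distinct}}(H_{ij}+H_{pq}-H_{ip}-H_{jq})^2. \tag{5}$$

By (3), each bracket is unchanged when $H$ is replaced by $\bar A$, so it is an integer. It is also at most $2\sqrt V$ in absolute value. Thus $V=0$ or $V\ge1/4$. If $V=0$, then $\bar A_{ij}=\alpha_i+\alpha_j$, so every $2\alpha_i$ is an integer. But $\sum_i2\alpha_i=2kN/(N-1)$ is not an integer. This proves (a).

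For (b), note that $V=kN+\mu-\sum_i\alpha_i(d_i+k)$ and $Q=\sum_{i<j}H_{ij}\zeta_i\zeta_j$. Now use $\sum_i|\alpha_i-d_i/N|=O(1/N)$ and the fact that the rows of $(A_{ij}-d_j/N)$ sum to zero.

For (c), order the vertices by increasing distance to their $k$th neighbor. ∎

*The skewness bound.* Expand $\mathsf EQ^3$ according to coincidences among the indices, and use the zero row sums to eliminate each index that occurs only once. What remains is a combination of $\sum H_{ij}^3$ and $\operatorname{tr}H^3$ with bounded coefficients.

By Lemma 1(c), each vertex has at most $k$ earlier neighbors, so the graph has $O(N)$ triangles. Also $|H_{ij}|\le\bar A_{ij}+|\alpha_i|+|\alpha_j|$ and $\sum|\alpha_i|=O(1)$. Both sums are therefore $O(N)$. When $\Delta=o(N)$ we have $V\asymp N$, and so $\mathsf EW^3=O(N^{-1/2})$.

*Independent labels.* Let $\tilde{\mathsf P}$ make the $\eta_i$ independent Bernoulli$(x)$, and let $\mathcal E=\{|\sum\zeta_i|\le\sqrt N\}$. Chebyshev's inequality gives $\tilde{\mathsf P}(\mathcal E)\ge3/4$. The Kearns–Saul inequality [11], [12] states that

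$$\psi(\theta):=\max_\pm\log\tilde{\mathsf E}e^{\pm\theta\zeta_1}\le vs\theta^2/2. \tag{6}$$

Also $\psi(\theta)\sim s\theta^2/2$ as $\theta\to0$. If $y$ is the log-odds of $x$, then $v=\sinh(y)/y$. Hence $1\le v\le1/(4s)$, and both $v$ and $1/s$ increase with $|x-1/2|$.

**Lemma 4.** *Let $x$ be bounded away from $0$ and $1$. There are $\chi_1,\chi_2=1+O(N^{-1/2})$ such that, for all $H\in\mathbb H$, all $a$ with zero sum and all convex $\Psi\ge0$,*

$$\mathsf E\,\Psi(\chi_2Q_H,\chi_1\langle a,\eta\rangle)\le\tfrac43\,\tilde{\mathsf E}\{\Psi(Q_H,\langle a,\eta\rangle);\mathcal E\}.$$

*Proof.* Draw $m^*$ from the law of $\sum\eta_i$ under $\tilde{\mathsf P}(\cdot\mid\mathcal E)$. Starting from the permutation distribution, flip $|m^*-m|$ uniformly chosen labels of the appropriate kind to obtain $m^*$ ones. The result has law $\tilde{\mathsf P}(\cdot\mid\mathcal E)$.

If $m^*\le m$, the conditional means of the two new statistics are the old values multiplied by $m^*(m^*-1)/\{m(m-1)\}$ and $m^*/m$. If $m^*>m$, the same holds with the roles of zeros and ones exchanged. Average over $m^*$ and apply Jensen's inequality. ∎

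Under the permutation distribution, a polynomial $Y$ of degree at most two in $\eta$ is the sum of a constant, some $\langle a,\eta\rangle$ and some $Q_H$. These terms are orthogonal by (2). The Hanson–Wright inequality [17] gives $\tilde{\mathsf E}\exp(c|Q_H|/\|H\|)\le C$. Together with (6) and Lemma 4, this yields

$$\mathsf P(|Y|>y\|Y\|_2)\le Ce^{-cy},\qquad \mathsf P(|\langle e,\zeta\rangle|>y\|e\|)\le Ce^{-cy^2}\quad(e\in\mathbb R^N). \tag{7}$$

## Appendix B. Proof of Lemma 2

We first show that, for positive $\lambda=O(b)$,

$$\log\mathsf E(e^{\lambda g(W,D)}\mid X)\le\sigma^2\lambda^2/2+o(b^2). \tag{8}$$

It suffices to treat an arbitrary sequence of graphs and values of $m$, and we may pass to subsequences. Note that $M\le\sqrt S$, and that $\sqrt S$ is approximated within any factor $1+\delta$ by a maximum of finitely many unit linear forms in $(W,D)$. By Lemma 4, it is enough to bound $\log\tilde{\mathsf E}(e^{\lambda Z};\mathcal E)$ for

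$$Z=\omega_1\frac{Q}{s\sqrt V}+\omega_2\frac{\langle\hat a,\zeta\rangle}{\sqrt s},\qquad\omega_1^2+\omega_2^2=1.$$

For $T_W$ only $\omega_2=0$ is needed.

Call a term $Z'$ *negligible* if $\log\tilde{\mathsf E}(e^{\lambda Z'};\mathcal E)\le o(b^2)$ whenever $|\lambda|=O(b)$. Hölder's inequality allows us to discard such terms. Number the vertices as in Lemma 1(c).

### Regime I

Here we use only that $\sum d_j^2=o(N^2/b^2)$, which implies $V\sim kN+\mu$. On $\mathcal E$, Lemma 1(b) gives

$$Q=\sum_i\zeta_ic_i+O(\sqrt N),\qquad c_i=\sum_{j<i}\bar A_{ij}\zeta_j,\qquad |c_i|\le2k.$$

We may thus take $Z=\sum\zeta_i\gamma_i$, where $\gamma_i=\omega_1c_i/(s\sqrt V)+\omega_2\hat a_i/\sqrt s$ depends only on earlier labels. Put

$$\Gamma=s\sum_i\gamma_i^2\le\omega_1^2\frac{\sum c_i^2}{sV}+\omega_2^2+\frac{2\omega_1\omega_2}{\sqrt{sV}}\sum_i\hat a_ic_i.$$

Then $\Gamma\le C$, and (6) gives $\tilde{\mathsf E}\exp(\lambda Z-v\lambda^2\Gamma/2)\le1$ for all $\lambda$.

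Fix a large $K$. The indices with $|\hat a_i|>K/\sqrt N$ contribute at most $C/K$ to the last term in the bound for $\Gamma$. With these contributions removed, the bound has mean at most $1+o(1)$, since $\tilde{\mathsf E}\sum c_i^2=s(kN+\mu)$. It also changes by at most $CKd_j/N$ when $\eta_j$ changes. For fixed $\delta>0$, the bounded differences inequality [13] therefore gives

$$\tilde{\mathsf P}(\Gamma>1+\delta)\le\exp\Big(-c_\delta N^2\Big/\sum d_j^2\Big).$$

The exponent is of larger order than $b^2$. By Cauchy–Schwarz,

$$\tilde{\mathsf E}e^{\lambda Z}\le e^{(1+\delta)v\lambda^2/2}+e^{C\lambda^2}\tilde{\mathsf P}(\Gamma>1+\delta)^{1/2}.$$

This proves (8) with the constant $v$. If $\omega_2=0$, then $\lambda\max|\gamma_i|\to0$, and $v$ may be replaced by $1+o(1)$.

### An entropy bound for edges

Fix the labels outside a set $I$ of vertices. Let $\nu$ be any law for the labels in $I$, and let $\kappa$ be its relative entropy with respect to $\tilde{\mathsf P}$. We use the variational formula [13]

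$$\log\tilde{\mathsf E}e^{Y}=\sup_\nu(\mathsf E_\nu Y-\kappa). \tag{9}$$

By the chain rule, $\kappa=\sum_{i\in I}\kappa_i$, where $\kappa_i$ is the mean relative entropy of $\eta_i$ given the earlier labels.

An edge $i\to j$ with $i\in I$ is *paired* if $j\in I$ and $j\to i$. Otherwise it is *single*. Put $e_{ij}=|\mathsf E_\nu\zeta_i(\eta_j-\frac12)|$. For $\theta>0$,

$$2\theta e_{ij}\le\psi(\theta)+\begin{cases}\kappa_i&\text{for a single edge},\\ \kappa_i+\kappa_j&\text{for a paired edge},\end{cases}\qquad\quad \theta|\mathsf E_\nu\zeta_i|\le\psi(\theta)+\kappa_i. \tag{10}$$

Indeed, for a single edge, $\eta_j$ is either fixed or earlier than $\eta_i$, by Lemma 1(c). So we can apply (9) to $\eta_i$ given the earlier labels. The bound on $\mathsf E_\nu\zeta_i$ follows in the same way. For a paired edge, apply (9) to $(\eta_i,\eta_j)$, whose law has relative entropy at most $\kappa_i+\kappa_j$ by convexity.

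### Regime II

Here we use only that $\max d_j=o(N)$, so again $V\sim kN+\mu$. Put

$$Y_I=\sum_{i\in I}\sum_jA_{ij}\zeta_i(\eta_j-\tfrac12).$$

Let $w_I$ be the number of single edges plus twice the number of paired edges. Then $w_I\le\min(kN+\mu,\,2k|I|)$.

Apply (10) with $\theta$ to the single edges and with $2\theta$ to the paired edges. Every out-degree is $k$, so as $\theta\to0$,

$$2\theta|\mathsf E_\nu Y_I|\le k\kappa+(s+o(1))\theta^2w_I/2.$$

Take $\theta=k|\beta|/2$ and use (9). For $\beta\to0$, conditionally on the labels outside $I$,

$$\log\tilde{\mathsf E}e^{\beta Y_I}\le(s+o(1))\,k\beta^2w_I/8. \tag{11}$$

If $\|a\|^2=O(N)$, the argument for Regime I applies, and $v\le k/(4s)$. Otherwise, choose $K\to\infty$ with $KN=o(\|a\|^2)$, and let $I=\{j:d_j\le K\}$. Then $|I^c|=o(N)$ and $\sum_{j\in I}\hat a_j^2=o(1)$.

On $\mathcal E$ we have $Q=Y_I+Y_{I^c}+O(\sqrt N)$. The terms $Y_{I^c}/\sqrt V$ and $\sum_{j\in I}\hat a_j\zeta_j$ are negligible, by (11) and (6). For the remaining terms, integrate first over the labels in $I$ using (11), and then over those in $I^c$ using (6). This gives (8) with the constant

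$$\omega_1^2\,k/(4s)+\omega_2^2\,v\le k/(4s).$$

### Regime III

Let $\mathcal H=\{j:d_j>N/\sqrt b\}$ and $I=\mathcal H^c$. If $\mathcal H$ is empty, the argument for Regime II applies. Otherwise,

$$|\langle\hat a,\zeta\rangle|\le\|a\|_1/\|a\|_\infty=O(\sqrt b),$$

which is negligible. We may also assume $V\to\infty$, because $|Q|\le2U+O(1)$ and $V\ge1/4$.

Use Lemma 1(b) with $y=1/2$. The rows $i\in\mathcal H$ contribute $O(\sqrt b)$. On $\mathcal E$, the terms $d_j/N$ with $j\in I$ contribute $O(U/\sqrt N)=O(\sqrt V)$. Thus $Q$ may be replaced by $Y_1+Y_2$, where

$$Y_1=\sum_{i,j\in I}A_{ij}\zeta_i(\eta_j-\tfrac12),\qquad Y_2=\sum_{j\in\mathcal H}(\eta_j-\tfrac12)\sum_{i\in I}(A_{ij}-d_j/N)\zeta_i.$$

Fix the labels in $\mathcal H$. For $i\in I$, put $y_i=\sqrt{2vs\kappa_i}$ and $z_i=\mathsf E_\nu\zeta_i$. Put $y_i=z_i=0$ on $\mathcal H$. Optimizing (10) with (6) gives

$$|z_i|\le y_i,\qquad 2e_{ij}\le y_i\ \text{ (single)},\qquad 2e_{ij}\le(y_i^2+y_j^2)^{1/2}\ \text{ (paired)}.$$

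Let $k_i$ be the number of out-neighbors of $i$ in $I$. By Cauchy–Schwarz,

$$|\mathsf E_\nu Y_1|\le\tfrac12\Big(V_1\sum_ik_iy_i^2\Big)^{1/2},\qquad V_1=\sum_{j\in I}d_j+\mu. \tag{12}$$

For $Y_2$, we use the identity

$$\sum_i(A_{ij}-d_j/N)z_i=\frac1N\sum_{i,i'}A_{ij}(1-A_{i'j})(z_i-z_{i'}).$$

Put $V_2=\sum_{j\in\mathcal H}d_j(1-d_j/N)$. Cauchy–Schwarz over the triples $(i,i',j)$ gives

$$|\mathsf E_\nu Y_2|\le\tfrac12\Big(\frac{V_2}N\sum_{i,i'}(k-k_i)(z_i-z_{i'})^2\Big)^{1/2}\le\tfrac12\Big(V_2\sum_i(2k-k_i)y_i^2\Big)^{1/2}. \tag{13}$$

To check the last step, write $\bar k=\sum k_i/N$, $Z_0=\sum z_i$ and $Z_1=\sum k_iz_i$. The double sum divided by $N$ equals

$$\sum_i(2k-k_i)z_i^2-\bar k\|z\|^2-\frac2NZ_0(kZ_0-Z_1),$$

and $-2Z_0(kZ_0-Z_1)\le Z_1^2/(2k)\le N\bar k\|z\|^2/2$.

Now $V_1+V_2\sim V$. Combining (12) and (13) by Cauchy–Schwarz,

$$|\mathsf E_\nu(Y_1+Y_2)|^2\le\tfrac14(V_1+V_2)\cdot2k\sum_iy_i^2=(1+o(1))\,Vkvs\,\kappa.$$

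By (9), $\log\tilde{\mathsf E}e^{\beta(Y_1+Y_2)}\le(1+o(1))\beta^2Vkvs/4$. Taking $\beta=\omega_1\lambda/(s\sqrt V)$ gives (8) with the constant $kv/(2s)$.

### The maximum over $m$

As $m$ decreases, the pair $\big(Q/\{m(m-1)\},\ \langle a,\eta\rangle/m\big)$ is a martingale given $X$. Divide the range of $m$ into $O(b)$ blocks of length at most $L/b$. Within a block, rescale the two coordinates so that the martingale ends at $(W,D)$. It then agrees with $(W,D)$ throughout the block, up to factors $1+o(1)$.

Apply Doob's inequality to the convex function $e^{\lambda g}$ with $\lambda=b/\sigma^2$, use (8), and sum over the blocks. ∎

## Appendix C. Proof of Lemma 3

For a move of $t$, the martingale just described shows that each nondegenerate statistic has correlation $1-O(\epsilon)$ with its new value. This proves the lemma for such moves.

The other moves delete a set $R$ of $r$ vertices, which is uniform given $X$. Extend $H'$ and $a'$ by zero on $R$. By (2), applied to the surviving labels,

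$$\mathsf E(WW'\mid X,R)=(1+O(\epsilon))\langle\hat H,\hat H'\rangle,\qquad \mathsf E(DD'\mid X,R)=(1+O(\epsilon))\langle\hat a,\hat a'\rangle.$$

It remains to bound $\mathsf E(\|\hat H-\hat H'\|^2\mid X)$ and $\Xi:=\mathsf E(\|\hat a-\hat a'\|^2\mid X)$. We use

$$\|\hat y-\hat y'\|^2\le4\min(1,\|y-y'\|^2/\|y\|^2),$$

with $0/0=0$. Deletion preserves all edges between survivors, and it creates at most $\sum_{j\in R}d_j$ new edges.

### The matrix $H$

Let $H''$ be the projection of $\bar A$, equivalently of $H$, on the elements of $\mathbb H$ that are supported on the survivors. Averaging (5) over $R$ gives

$$\mathsf E(\|H''\|^2\mid X)=V\,\frac{N'(N'-3)}{N(N-3)}.$$

Hence $\mathsf E(\|H-H''\|^2\mid X)\le C\epsilon V$. Also $\|H'-H''\|^2\le2\sum_{j\in R}d_j$.

At most $2k$ vertices have $d_j>N/2$, so $R$ contains one of them with probability at most $2k\epsilon$. The other in-degrees sum to at most $2U$, and $U\le CV$ by Lemma 1. Therefore $\mathsf E(\|\hat H-\hat H'\|^2\mid X)\le C\epsilon$.

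### The positive part of $a$

We claim that, for every $\epsilon\le1/2$,

$$\mathsf E\min\big(1,\|a^+-a'^+\|^2/\|a\|^2\big)\le C\epsilon\log N. \tag{14}$$

The decrease in $a_j^+$ is at most $a_j^+$. It is also at most $d_j\,\mathrm I(j\in R)$ plus the number of deleted in-neighbors of $j$. Its conditional second moment given $X$ is thus at most $2\epsilon d_ja_j^+\le C\epsilon a_j^2$.

For the increases $\gamma_j=(a_j'^+-a_j^+)^+$, condition on the surviving observations $X'$. The deleted ones are then independent draws from $F$. Let $\pi^*$ be the largest $F$-mass of a $k$-NN ball in $X'$. Since there are no ties, each such mass is distributed as the $k$th smallest of $N'-1$ uniform variables. So $\mathsf E\pi^*\le C(\log N)/N$.

An edge of the new graph is new only if a deleted point lies in the ball of its tail. This has conditional probability at most $r\pi^*$. Consequently,

$$\mathsf E(\|\gamma\|^2\mid X')\le r\pi^*\sum_jd_j'a_j'^+\le Cr\pi^*\|a'^+\|^2.$$

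Finally, $\|a'^+\|\le\|a\|+\|\gamma\|$ implies $\min(1,\|\gamma\|^2/\|a\|^2)\le4\|\gamma\|^2/\|a'^+\|^2$. This proves (14).

### The negative part of $a$

The entries of $a^-$ and $a'^-$ lie in $[0,k]$. Both $a$ and $a'$ are integer vectors with zero sum. Hence

$$\|a^--a'^-\|^2\le k\|a^--a'^-\|_1\le2k\sum_j(a_j^--a_j'^-)^++k\|a^+-a'^+\|^2.$$

A summand on the right is nonzero only if $a_j<0$ and $j$ is either deleted or receives a new edge. Let $p_j$ be the probability of the latter event given $X$. At most $\|a\|^2$ vertices have $a_j<0$, so it remains to prove

$$\mathsf E\Big(\|a\|^{-2}\sum_{j:a_j<0}p_j\Big)\le C\epsilon\log^2N. \tag{15}$$

The idea is that a vertex with large $p_j$ acquires in-degree above $k$ after a somewhat larger deletion, and (14) controls how often this happens.

Let $K_0$ be a large constant. For $K_0\le K\le1/\epsilon$, put

$$J_K=\{j:a_j<0,\ K\epsilon\le p_j<2K\epsilon\}.$$

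Given $X$, take $k+1$ batches, each of $q=\lceil1/(K\epsilon)\rceil$ independent copies of $R$. Enlarge their union at random to a uniform set $R^*$ of size

$$r^*=(k+1)qr\le2(k+1)N/K\le N/2.$$

Fix $j\in J_K$. Call $i$ a *source* of a copy if deleting that copy creates the edge $i\to j$. Let each copy list its first $k+1$ sources, or all of them if there are fewer.

A given $i$ is a source with probability at most $k\epsilon$, because one of its $k$ neighbors must be deleted. So a copy lists a source outside any given set of at most $k$ vertices with probability at least $(K-k^2)\epsilon\ge K\epsilon/2$. Going through the batches in turn, we find $k+1$ distinct listed sources with probability at least $(1-e^{-1/2})^{k+1}$.

The expected total length of the lists is at most $(k+1)^2qp_j\le4(k+1)^2$. Given its own copy, a listed vertex lies in $R^*$ with probability at most $r^*/N$. The vertex $j$ lies in $R^*$ with probability $r^*/N$. For large $K_0$, it follows that with probability at least $c$, the vertex $j$ survives the deletion of $R^*$ and then has in-degree at least $k+1$.

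Apply (14) to $R^*$, and recall that $|J_K|\le\|a\|^2$. We obtain

$$\mathsf E(|J_K|/\|a\|^2)\le C(\log N)/K.$$

Multiply by $2K\epsilon$ and sum over $K=K_0,2K_0,4K_0,\ldots$. The vertices with $p_j<K_0\epsilon$ contribute at most $K_0\epsilon$. This proves (15). ∎

## Appendix D. Lower Bounds in Theorems 1 and 2

We use the following special case of [15, Proposition 20 in the arXiv version]. If $\pi$ is a uniform permutation, $I_1,\ldots,I_q$ are disjoint sets of indices and $h_1,\ldots,h_q\ge0$, then

$$\mathsf E\prod_ih_i(\pi(I_i))\le\prod_i\{\mathsf E\,h_i(\pi(I_i))^2\}^{1/2}. \tag{16}$$

Let $p$ denote the bound in Lemma 2. We bound the probability of an alarm during $L$ consecutive times. For $T_W$, let $f$ consist of $W$ alone.

*Rounding.* Put $J=\lfloor\log_2L\rfloor$, $r_\ell=2^{J-\ell}$ and $\ell_0=\min(J,\lceil b\rceil)$. To round a triple to level $\ell$, round $u$ up, and round $t$ and $n$ down, to multiples of $r_\ell$. The triples examined by the rule fall into $O(8^{\ell_0})=e^{o(b^2)}$ classes according to their rounding to level $\ell_0$. Fix one class.

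For $\ell=J,\ldots,\ell_0+1$, pass from level $\ell$ to level $\ell-1$ one coordinate at a time. Consider one such step $\phi$, applied to the current set $\mathcal Z$ of triples. It either fixes a triple or makes a move of size $r_\ell$. The set $\mathcal Z$ has $O(8^\ell)$ elements. It involves only $O(2^\ell)$ windows $(u,n]$, because $0\le L-(n-u)\le4r_\ell$. Since $r_{\ell_0}=o(L)$, Lemmas 2 and 3 apply to all these triples.

*A maximal inequality for one step.* Give each $z\in\mathcal Z$ a *zone*. This is $(u,u_*]$, $(t_*,t]$ or $(n_*,n]$, according to the coordinate being rounded. The starred endpoint is common to the class and lies at distance $\lfloor x_0L/2\rfloor$ from the level-$\ell_0$ value of that coordinate. The zones are nested, and each lies inside one group of its own triple.

Let $\mathcal G_z$ be generated by the observations outside the zone and the unordered set of observations inside it. Then $f(z)$ is $\mathcal G_z$-measurable. Put

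$$\pi_z=\mathsf P\big(|f(\phi z)-f(z)|>\ell^{-2}\mid\mathcal G_z\big).$$

List $\mathcal Z$ in order of decreasing zone length, so that the fields $\mathcal G_z$ increase. The event that $z$ is the first triple with $g(f(z))>y$ and $\pi_z\le\ell^{-2}$ belongs to $\mathcal G_z$. Given this event, $g(f(\phi z))>y-\ell^{-2}$ with probability at least $1-\ell^{-2}$. Summing over $z$,

$$\mathsf P\big(\exists z:\ g(f(z))>y,\ \pi_z\le\ell^{-2}\big)\le\frac{\mathsf P\big(\max_{\phi\mathcal Z}g\circ f>y-\ell^{-2}\big)}{1-\ell^{-2}}. \tag{17}$$

*Unstable windows.* For $T_M$ and $T_S$, call a window *unstable* if $\Xi>\ell^{-13}$ for moves of size $r_\ell$. For $T_W$, no window is called unstable.

Instability depends only on the unordered window. By Lemma 3 it has probability at most $C\ell^{13}2^{-\ell}\log^2L$. So, by Lemma 2, the probability that some triple with an unstable window has $g(f(z))>b-1$ is at most

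$$C\ell^{13}(\log L)^2\,p. \tag{18}$$

*Stable windows.* Fix $z$ with $\phi z\ne z$, and condition on a stable unordered window $X$. Since $\ell>b$ is large, Lemma 3 gives

$$\mathsf E(|f(\phi z)-f(z)|^2\mid X)\le2\ell^{-13}.$$

Let $R$ be the set of observations that the move deletes or relabels. Call a value of $R$ *bad* if

$$\mathsf E(|f(\phi z)-f(z)|^2\mid X,R)>\ell^{-10}.$$

The proportion $\beta$ of bad $r_\ell$-subsets of $X$ is at most $2\ell^{-3}$.

The zone contains $q\ge c2^\ell$ disjoint blocks of $r_\ell$ indices. Given $\mathcal G_z$, the set of observations in each block has the same law as $R$. Put $\beta_z=\mathsf P(R\text{ is bad}\mid\mathcal G_z)$. Jensen's inequality and (16) give

$$\mathsf E(e^{q\beta_z}\mid X)\le\mathsf E(e^{\#\{\text{bad blocks}\}}\mid X)\le\{1+(e^2-1)\beta\}^{q/2}\le e^{4q\beta}.$$

Hence $\mathsf P(\beta_z>\ell^{-2}/2\mid X)\le e^{-\ell^3}$ for large $\ell$.

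Given $X$ and $R$, each coordinate of $f(\phi z)-f(z)$ is a polynomial of degree at most two in the remaining labels. If $R$ is not bad, (7) shows that $|f(\phi z)-f(z)|>\ell^{-2}$ has conditional probability at most $Ce^{-c\ell^3}$. Combining the two estimates with Markov's inequality,

$$\mathsf P(\pi_z>\ell^{-2}\mid X)\le C\ell^2e^{-c\ell^3}. \tag{19}$$

*Summation.* Iterate (17) from $y=b$. The total decrease in $y$ is at most $3\sum_{\ell>b}\ell^{-2}<1$, and the product of the factors $(1-\ell^{-2})^{-1}$ is bounded. At the end a single triple remains, which contributes at most $p$. The errors (19), summed over triples and levels, total $O(e^{-cb^3})$. The errors (18) total $O(p\log^{16}L)$ and are absent for $T_W$.

Now sum over the classes. Under the hypotheses of either theorem, an alarm during $L$ consecutive times has probability at most

$$\bar p=\exp\{-(1-o(1))b^2/(2\sigma^2)\}.$$

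Thus $\mathsf P(T\le jL)\le j\bar p$ for every $j$, and $\mathsf E_\infty(T)\ge\frac12L\lfloor1/(2\bar p)\rfloor$. ∎

## Appendix E. Upper Bounds in Theorems 1 and 2

Take $N=L$ and $m=n_0$. Disjoint windows are independent, so

$$\mathsf E_\infty(T)\le L/\mathsf P(g(W,D)>b).$$

Also $\sqrt S\ge M=\max(W,|D|)$. Fix a small $\delta>0$. In each case it suffices to construct a distribution under which $W>b$, or $|D|>b$ for Regime I of Theorem 2, has probability at least

$$\exp\{-(1+\delta)^2b^2/(2\sigma^2)-o(b^2)\}.$$

We use two standard estimates. First, if $\mathsf P_1$ has relative entropy $\kappa$ with respect to $\mathsf P_0$, then for every event $E$,

$$\mathsf P_0(E)\ge\exp\{-(\kappa+\log2)/\mathsf P_1(E)\}. \tag{20}$$

Second, let $1\ll h\ll L$. By Stirling's formula, the permutation probability that exactly $\lceil(1-x)h\rceil$ of $h$ given vertices have label 1 is

$$\exp\Big\{-(1+o(1))\,h(1-2x)\log\frac{1-x}x\Big\}=\exp\Big\{-(1+o(1))\frac{h(1-2x)^2}{2vs}\Big\}. \tag{21}$$

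### Two building blocks

The *chain* is the law of $e^{\Lambda(1+\xi)}$ on a ray, where $\xi$ is uniform on $[0,1]$. We choose $\Lambda$ last, and so large that successive order statistics have ratios above 3 with probability tending to one. Then each point, except the lowest $k$, points to its $k$ predecessors. As for any distribution on a line, in-degrees are at most $2k$.

A *star* consists of a center and $\tau$ tips, each tip being strictly closer to the center than to any other tip. Unit vectors at mutual distances above 1 provide stars in dimension $O(\log\tau)$. We place translates of a star along a line at equal, very large spacings. A chain, if present, lies far beyond them. Centers and tips are called *sites*. The mass of each site is spread uniformly on a very short segment, which removes ties.

A point at a site receives at most $2k$ edges from that site. It receives at most $k$ from each other site of its star, since a site holding more than $k$ points sends no edges out. It receives at most $k$ from the stars on each side, and at most $k$ from the chain; to see this, consider the farthest in-neighbor in each case. Thus Condition 1 holds whenever $\Delta\ge k(\tau+5)$.

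### Regime III

Take two stars with $\tau=L^3$, and put

$$h=\Big\lceil\frac{2(1+\delta)^2s^2b^2}{k(1-2x)^2}\Big\rceil.$$

Each center has mass $1/L$. The tips of the second star share mass $h/L$ equally, and the tips of the first share the rest.

With probability at least $c/\sqrt h$, each center holds exactly $k$ points, the tips of the second star hold exactly $h$ points, and no two points share a tip. Require further that the first center carry only label 0, that the second carry only label 1, and that $\lceil(1-x)h\rceil$ of the $h$ points have label 1. By (21), all of this has probability

$$\exp\{-(1+\delta)^2sb^2/(kv)-o(b^2)\}.$$

On this event every tip point points to the $k$ points at its own center. Lemma 1(b) with $y=0$ gives $Q=k(1-2x)h+O(1)$ and $V\le2kh+O(1)$. Hence $W\ge(1+\delta-o(1))b$. This is the required bound with $\sigma^2=kv_0/(2s_0)$.

### Regime II

Put $\tau=\lfloor\Delta/k\rfloor-5$, and take an even number $G$ of stars with $L/\tau\ll G\ll b^2$. Call half of them *positive* and the others *negative*. Each center has mass $1/L$, and the tips share the rest equally.

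With probability $e^{-O(G)}=e^{-o(b^2)}$, every center holds exactly $k$ points, all with label 1 in the positive stars and all with label 0 in the negative stars. Condition on these observations and their times. The other observations are independent and uniform over the tips.

Tilt their law so that observation $i$ falls in a positive star with probability $\frac12+\theta\zeta_i$, where $\theta=(1+\delta)b/\sqrt{kL}$. The relative entropy is

$$(2+o(1))\theta^2sL=(1+\delta)^2\,2sb^2/k+o(b^2).$$

Let $c_i$ now be the number of out-neighbors of $i$ with label 1. By Lemma 1(b), $Q=Y+O(G)$, where $Y=\sum\zeta_ic_i$ is summed over the tip observations. A tip point has its out-neighbors at its own site or at its own center. Moving one tip observation therefore changes $Y$ by $O(1)$, and the Efron–Stein inequality [13] gives $\operatorname{Var}Y=O(L)$.

A given tip observation shares its site with probability $O(L/(G\tau))=o(1)$. So the conditional mean of $c_i$ is $k-o(1)$ in a positive star and $o(1)$ in a negative star. These conditional means vary with $i$ by only $O(1/(G\tau))=o(1/L)$, because exchanging two indices changes the law and label of just one other observation. Since $\sum\zeta_i=O(G)$ over the tip observations,

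$$\mathsf EY=(k-o(1))\,\theta\sum\zeta_i^2+O(G)=(1+\delta+o(1))\,bs\sqrt{kL}.$$

Mutual edges involve a center or a shared site, so $V\le kL+o_{\mathsf P}(L)$. Thus $W>b$ with tilted probability tending to one. Now (20) gives the required bound with $\sigma^2=k/(4s_0)$.

### Regime I, the statistic $W$

Use the chain alone, condition on its typical graph, and number the points in increasing order. Then $V\sim kL$. When there are exactly $m$ ones, $Q=Y+O(1)$, where

$$Y=\sum_{i>k}\zeta_ic_i,\qquad c_i=\zeta_{i-1}+\cdots+\zeta_{i-k}.$$

Generate the permutation distribution by drawing independent labels and then flipping uniformly chosen surplus labels. Tilt the first stage by giving $\eta_i$, for $i>k$, the conditional mean $x+\theta sc_i$, where $\theta=(1+\delta)b/(s\sqrt{kL})$.

Since $\theta\to0$, the tilted labels can be coupled with independent ones so that $o(L)$ of them differ in expectation. Hence $\sum c_i^2/L\to ks$ and $\sum c_i/L\to0$ in mean. The relative entropy is therefore $(1+\delta)^2b^2/2+o(b^2)$, and

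$$Y=\theta s\sum c_i^2+O_{\mathsf P}(\sqrt L)=(1+\delta+o_{\mathsf P}(1))\,bs\sqrt{kL},\qquad \sum\zeta_i=o_{\mathsf P}(b\sqrt L).$$

Each flip changes $Y$ by at most $2k$. So $W>b$ with tilted probability tending to one, and (20) gives the required bound with $\sigma^2=1$.

### Regime I, the statistic $D$

Let $\tau\to\infty$ so slowly that $k(\tau+5)\le\Delta$ and $\tau^2b^2=o(L)$. Put

$$h=\Big\lceil\frac{(1+\delta)^2sb^2}{(1-2x)^2}\Big\rceil.$$

Take $\lceil h\sqrt\tau\rceil$ translates of the star with center $0$ and tips $e_i+ie_0/(2\tau)$, $1\le i\le\tau$, where $e_0,\ldots,e_\tau$ are orthonormal. Each tip has mass $1/L$, each center has mass $1/(L\sqrt\tau)$, and a chain has the rest.

The distance between tips $i$ and $i'$ increases with $|i-i'|$. A tip point therefore receives at most $2k$ edges from the other tips of its star, and its in-degree is $O(1)$. So the tip points contribute $O_{\mathsf P}(h\tau^{3/2})$ to $\|a\|^2$. The chain contributes $O_{\mathsf P}(1)$.

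Let $\mathcal H$ be the set of points at centers, so that $|\mathcal H|/h\to1$ in probability. A given point of $\mathcal H$ is alone at its center with probability tending to one. It then receives an edge from every point of its star whose tip holds at most $k$ points. Its in-degree is thus $(\beta+o_{\mathsf P}(1))\tau$, where $\beta=\mathsf E\{\Pi\,\mathrm I(\Pi\le k)\}$ and $\Pi$ is Poisson with mean 1.

All in-degrees are $O(\tau)$, so bounded convergence gives $\mathsf E\sum_{j\in\mathcal H}(a_j-\beta\tau)^2=o(h\tau^2)$. It follows that

$$\hat a=|\mathcal H|^{-1/2}\,\mathbf 1_{\mathcal H}+e,\qquad\|e\|=o_{\mathsf P}(1).$$

Condition on a typical unordered window. By (21), the event that $\lceil(1-x)|\mathcal H|\rceil$ points of $\mathcal H$ have label 1 has probability $\exp\{-(1+\delta)^2b^2/(2v)-o(b^2)\}$. On this event, the first part of $\hat a$ contributes $(1+\delta+o(1))b$ to $D=\langle\hat a,\zeta\rangle/\sqrt{C_D}$.

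By (7), the probability that $e$ contributes more than $\delta b/2$ in absolute value is smaller than $e^{-Kb^2}$ for every fixed $K$. This gives the required bound with $\sigma^2=v_0$. ∎

## Appendix F. Proof of Theorem 3

*The metric.* Divide $[0,1]$ into $G$ equal cells, where $G$ is chosen so that

$$G\,\mathsf P\{\mathrm{Bin}(L,1/G)<k\}\to1.$$

This is possible with $G\sim L/\log L$. For $y\ne y'$, put

$$\rho_L(y,y')=\begin{cases}4+\max(y,y')+L^{-4}|y-y'|&\text{if their cells are equal or adjacent},\\ 6+|y-y'|&\text{otherwise}.\end{cases}$$

All these values lie in $[4,7]$, so $\rho_L$ is a metric. It has no ties almost surely. A point between $y$ and $y'$ is closer to each of them than they are to each other. Hence an edge spans at most $k$ positions in the sorted sample, and all in-degrees are at most $2k$.

*The graph.* With probability tending to one, all gaps among $2L$ observations exceed $L^{-4}$. A point then prefers the lower points in its own and the preceding cell. Next it prefers the higher points in its own and the following cell. In each class, nearer points come first.

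Call a cell *sparse* in a window if it holds fewer than $k$ points. If no cell is sparse, the graph is that of the chain, and $a$ vanishes except at $2k$ points near the ends.

Consider an isolated interior cell with exactly $k-1$ points. Its only effect is that the first point of the next cell points to its successor instead of its $k$th predecessor. This creates one entry $+1$ and one entry $-1$ in $a$. Call these two vertices *marked*.

Suppose that there are exactly $h$ sparse cells, all of this kind. Suppose also that all positive marks have label 1 and all negative marks have label 0. Then

$$|D|\ge c\,(h-C)/\sqrt{2h+C}.$$

Fix $h$ so large that this exceeds $b$.

*Successive windows.* Let $\omega\to\infty$ with $\omega=o(\log L)$. Fix $j$, and consider $j$ windows spaced $r=\lceil\omega L/\log L\rceil$ apart, starting at the first monitoring time.

Since $L/G^2\to0$, any fixed number $q$ of distinct cells are sparse in prescribed windows with probability $(1+o(1))G^{-q}$. A given cell is sparse in two different windows with probability at most

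$$O(1/G)\,\mathsf P\{\mathrm{Bin}(r,1/G)<k\}=o(1/G),$$

because $r/G\to\infty$. The same extra factor $o(1)$ appears when finitely many other cells are also required to be sparse. By the method of factorial moments, the numbers of sparse cells in the $j$ windows converge to independent Poisson variables with mean 1.

The following statements hold with probability tending to one.

- Every sparse cell holds exactly $k-1$ points, because $L/G\to\infty$.
- The sparse cells of all $j$ windows are more than five cells from each other and from the ends. In particular, all marked observations are distinct.
- All marked observations belong to the common part of the $j$ windows. This follows from exchangeability within each window and $jr=o(L)$.

Condition on everything except the order of the observations in the common part. This fixes all $j$ graphs. The labels of the marked observations, at the splits $t=n-n_0$, are then asymptotically independent Bernoulli$(x_0)$ variables. Therefore

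$$\limsup_{L\to\infty}\mathsf P(T>jr)\le\big(1-e^{-1}s_0^h/h!\big)^j.$$

Since $j$ is arbitrary and $\omega$ may diverge arbitrarily slowly, $T=O_{\mathsf P}(L/\log L)$.

Finally, put $r_0=\lceil L/\sqrt{\log L}\rceil$ and $\pi=\mathsf P(T>r_0)$, so that $\pi\to0$. Stretches of $r_0$ monitoring times that begin $2L$ apart involve disjoint observations. Hence

$$\mathsf E_\infty(T)\le r_0+2L\pi/(1-\pi)=o(L).\qquad∎$$
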